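\documentclass[11pt]{article}

\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,mathtools,enumitem}
\usepackage{hyperref}

\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\newcommand{\G}{\mathcal G}
\newcommand{\hv}{\hat\vartheta}
\newcommand{\bv}{\bar\vartheta}
\newcommand{\ind}{\mathbf 1}

\begin{document}

\title{A short proof of the single-ensemble multilevel rate\\ for discrete ensemble Kalman methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bouillon, Ingelaere, and Samaey proved that single-ensemble multilevel Monte Carlo approximates $N$ steps of a mean-field ensemble Kalman method with error $\mathcal O(\epsilon\log_2(\epsilon^{-1})^N)$, at essentially the usual multilevel cost for tolerance $\epsilon$. We derive their theorem from one lemma. When a level is identified with its accuracy, the levels form a compact set, and the statistics of an ensemble are Lipschitz functions of the level and the interaction terms jointly. The bias, the sampling error, and the interaction error are all increments of these functions. A separate covering argument, based on the same lemma, removes the factor $\log_2(\epsilon^{-1})^N$ with no change to the algorithm or the assumptions.
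\end{abstract}

\section{Introduction} \label{sec:intro}
This paper concerns multilevel simulation of ensemble Kalman methods, which are interacting particle systems used for filtering \cite{evensen}, optimization \cite{iglesias}, and sampling \cite{garbuno}. We give a short proof of the main convergence theorem of Bouillon, Ingelaere, and Samaey \cite[Theorem~1]{bis}, in its full generality, and then sharpen its error bound.

\subsection{Ensemble Kalman methods}
In an ensemble Kalman method, each particle evaluates a forward model $\G$ and sees the other particles only through finitely many statistics, such as a mean or a covariance.

\begin{example}[Ensemble Kalman filter] \label{ex:enkf}
Given data $y_{n+1}$, an observation matrix $H$, and a positive definite noise covariance $\Gamma$, the ensemble Kalman filter (EnKF) moves a particle $u$ to
\[
    \G(u) + K(\theta)\bigl(y_{n+1} - H\G(u) + \sqrt\Gamma\,\xi\bigr), \qquad K(\theta) = \theta H^\top(H\theta^+H^\top+\Gamma)^{-1}.
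\]
Here $\xi$ is standard normal, the symmetric matrix $\theta$ estimates the covariance of $\G(u)$, and $\theta^+$ is its positive part.
\end{example}

Using the exact statistics of the particle's law in place of their estimates gives the \emph{mean-field model}, which is the object to be approximated.

\subsection{Multilevel Monte Carlo}
Often $\G$ is accessible only through approximations $\G_0,\G_1,\ldots$ of growing accuracy and cost. Multilevel Monte Carlo (MLMC) \cite{giles} estimates a statistic with many evaluations of $\G_0$ and corrects it with fewer, coupled evaluations of $\G_\ell$ and $\G_{\ell-1}$. A \emph{single-ensemble} method forms such an estimate in every time step and feeds it back to all particles. The feedback destroys the independence on which the usual MLMC analysis rests.

\subsection{Related work and objectives}
Hoel, Law, and Tempone \cite{hlt} introduced the single-ensemble multilevel EnKF. Chernov et al.\ \cite{chernov} treated spatio-temporal models, and \cite{bis} extended the method to a general framework. These analyses couple the ensemble to independent particles that receive the mean-field interaction terms, as is classical for a single level \cite{legland,mandel}. They split the error into a bias, a sampling error, and an interaction error. In \cite{bis}, this takes four lemmas and a corollary. Particle errors are propagated once for a change of model and again for a change of interaction term, and the levels below a threshold are treated separately.

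All three analyses lose a logarithmic factor per time step. Its removal is suggested in \cite[Remark~3]{hlt} and listed as an open question in \cite[Section~8]{bis}. Other schemes restrict the feedback between levels. The method of \cite{hst} averages independent ensembles. For McKean--Vlasov SDEs, Bouillon and Samaey \cite{bs} obtain error $\mathcal O(\epsilon)$ at cost $\mathcal O(\epsilon^{-2-\delta})$ for a scheme in which no level receives feedback from finer ones. They add coarse particles to make the coupling errors summable over the levels.

We have two objectives. The first is to simplify the proof of \cite[Theorem~1]{bis}. We keep the coupling and the three-part splitting of \cite{hlt,bis}, but treat the level as one more Lipschitz variable. All three parts are then bounded by one lemma, which follows by composing the assumed Lipschitz bounds and using compactness. The remaining induction involves only the interaction terms. The second objective is to remove the logarithmic factor, which to our knowledge has not been done for this algorithm. For this we use the standard idea from empirical process theory of covering the range of an estimated parameter; see, e.g., \cite{vdvw}. No result from the cited works is used in our proofs.

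\subsection{Overview of the paper}
Sections~\ref{sec:notation} and~\ref{sec:frame} fix the notation and recall the framework of \cite{bis}. Section~\ref{sec:conv} states the assumptions and both theorems. The short proof is in section~\ref{sec:proof}. Section~\ref{sec:sharp}, on which that proof does not depend, removes the logarithmic factor. We conclude in section~\ref{sec:concl}.

\section{Notation and prerequisites} \label{sec:notation}
We write $\abs{\cdot}$ for the 2-norm of a vector or matrix and, for a tuple, the sum of the norms of its entries. For a random variable $u$, set $\norm u_p = \mathbb E[\abs u^p]^{1/p}$. This is nondecreasing in $p$, and H\"older's inequality gives $\norm{uv}_p\le\norm u_{2p}\norm v_{2p}$. The space $L^{\ge2}$ consists of the random variables with $\norm u_p<\infty$ for all $p\ge2$.

The relation $a\lesssim b$ means $a\le cb$ with a constant $c$ that may depend on $p$, the number of time steps $N$, and the problem, but not on $\epsilon$ or the levels. We write $a\eqsim b$ if $a\lesssim b\lesssim a$.

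\section{Presentation of the framework} \label{sec:frame}
\subsection{Mean-field model}
A method is specified by update maps $\Psi_n^g$, a parameter $\Theta^g[u]\in\mathbb R^{d_\theta}$ of the law of $u$, and an estimator $\widehat\Theta^g(\bm u)$ of that parameter from an unordered ensemble $\bm u$. The model $g$ ranges over $\G_0,\G_1,\ldots$ and $\G_\infty\coloneqq\G$. A \emph{seed} $\omega$ carries the randomness of one particle: its initial value $u_0$, its noise terms $\xi_n\sim\mathcal N(0,I)$, and the randomness of the models if these are stochastic. The mean-field particle starts at $\bar u_0=u_0$ and follows
\begin{equation} \label{eq:mf}
    \bar u_{n+1} = \Psi_n^{\G}(\bar u_n,\bar\theta_n,\xi_n), \qquad \bar\theta_n = \Theta^{\G}[\bar u_n], \qquad 0\le n<N.
\end{equation}
As in \cite{bis}, the $\bar u_n$ are taken to lie in $L^{\ge2}$. The quantity of interest is a further parameter $\bar\theta_N^\dagger=\Theta^\dagger[\bar u_N]$, with estimator $\widehat\Theta^\dagger$.

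\subsection{Multilevel simulation algorithm}
Draw independent seeds $\omega^{\ell,j}$ for $0\le\ell\le L$ and $1\le j\le J_\ell$. Those with first index $\ell$ form \emph{block} $\ell$. Each seed drives a fine particle and, if $\ell\ge1$, a coarse one. Both start at $u_0(\omega^{\ell,j})$, and
\begin{equation} \label{eq:ml}
    u_{n+1}^{\ell,\mathrm F,j} = \Psi_n^{\G_\ell}(u_n^{\ell,\mathrm F,j},\hat\theta_n,\xi_n^{\ell,j}), \qquad
    u_{n+1}^{\ell,\mathrm C,j} = \Psi_n^{\G_{\ell-1}}(u_n^{\ell,\mathrm C,j},\hat\theta_n,\xi_n^{\ell,j}),
\end{equation}
with the common interaction term
\begin{equation} \label{eq:thetaml}
    \hat\theta_n = \widehat\Theta^{\G_0}(\bm u_n^{0,\mathrm F}) + \sum_{\ell=1}^L\Bigl(\widehat\Theta^{\G_\ell}(\bm u_n^{\ell,\mathrm F}) - \widehat\Theta^{\G_{\ell-1}}(\bm u_n^{\ell,\mathrm C})\Bigr).
\end{equation}
The output $\hat\theta_N^{\dagger,\mathrm{ML}}$ is the expression \eqref{eq:thetaml} at time $N$, with $\widehat\Theta^\dagger$ in place of $\widehat\Theta^g$.

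\section{Theoretical properties and convergence} \label{sec:conv}
\subsection{Assumptions}
We use Assumptions 1--3 of \cite{bis}, with the same numbering. They involve rates $\beta>0$ and $\gamma$, and we set
\[
    h_\ell \coloneqq 2^{-\beta\ell/2}, \qquad h_\infty\coloneqq0.
\]
The assumptions are local in the following sense. For every $p\ge2$ and all \emph{centers} $u_*,\theta_*\in L^{\ge2}$, there are $c,d>0$ and $r\ge2$ such that the bounds below hold for all $u_1,u_2,\theta_1,\theta_2\in L^{\ge2}$ with
\begin{equation} \label{eq:local}
    \norm{u_i-u_*}_r\le d, \qquad \norm{\theta_i-\theta_*}_r\le d \qquad (i=1,2).
\end{equation}
The constants do not depend on the models, on the ensemble size, or on which seed is used.

\begin{assumption} \label{ass:G}
For $0\le\ell<\infty$:
\begin{enumerate}[label=(\roman*),nosep]
    \item $\norm{\G_\ell(u_1)-\G_\ell(u_2)}_p\le c\norm{u_1-u_2}_r$;
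    \item $\norm{\G_\ell(u_1)}_p\le c$;
    \item $\norm{\G_\ell(u_1)-\G(u_1)}_p\le ch_\ell$;
    \item one evaluation of $\G_\ell$ costs at most $c2^{\gamma\ell}$.
\end{enumerate}
\end{assumption}

Letting $\ell\to\infty$ extends (i) and (ii) to $\G_\infty$. For two models $g_1,g_2$, we abbreviate $\eta_r\coloneqq\norm{u_1-u_2}_r+\norm{g_1(u_1)-g_2(u_2)}_r$.

\begin{assumption} \label{ass:psi}
If $\theta_1$ is deterministic, then
\[
    \norm{\Psi_n^{g_1}(u_1,\theta_1,\xi_n)-\Psi_n^{g_2}(u_2,\theta_2,\xi_n)}_p\le c\bigl(\eta_r+\norm{\theta_1-\theta_2}_r\bigr).
\]
\end{assumption}

\begin{assumption} \label{ass:theta}
Let $(\bm u_1,\bm u_2)$ consist of $J$ pairs of particles, each distributed as $(u_1,u_2)$. In (ii) and (iii), let the pairs also be independent. Then:
\begin{enumerate}[label=(\roman*),nosep]
    \item $\norm{\widehat\Theta^{g_1}(\bm u_1)-\widehat\Theta^{g_2}(\bm u_2)}_p\le c\eta_r$;
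    \item $\norm{(\widehat\Theta^{g_1}(\bm u_1)-\Theta^{g_1}[u_1])-(\widehat\Theta^{g_2}(\bm u_2)-\Theta^{g_2}[u_2])}_p\le cJ^{-1/2}\eta_r$;
    \item $\norm{\widehat\Theta^g(\bm u_1)-\Theta^g[u_1]}_p\le cJ^{-1/2}$;
    \item $\abs{\Theta^g[u_1]}\le c$ and $\norm{\widehat\Theta^g(\bm u_1)}_p\le c$.
\end{enumerate}
The same bounds hold for $\Theta^\dagger$ and $\widehat\Theta^\dagger$.
\end{assumption}

\begin{remark}[Finite moments]
As noted in \cite{bis}, all particles and statistics stay in $L^{\ge2}$. For statistics, this is assumption~\ref{ass:theta}(iv). For particles, fix $p$ and $u,\theta\in L^{\ge2}$. Split the (atomless) probability space into finitely many events $E$, so small that $(u,\theta)$, reset to the center $(\bar u_n,\bar\theta_n)$ outside $E$, satisfies \eqref{eq:local}. Assumptions~\ref{ass:psi} and~\ref{ass:G}(ii) give $\norm{\ind_E(\Psi_n^g(u,\theta,\xi_n)-\bar u_{n+1})}_p<\infty$ for each $E$.
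\end{remark}

\subsection{Convergence rates}
In line with assumption~\ref{ass:G}(iv), we charge $2^{\gamma\ell}$ for each evaluation of $\G_\ell$.

\begin{theorem}[{\cite[Theorem~1]{bis}}] \label{thm:main}
Under assumptions~\ref{ass:G} to~\ref{ass:theta}, choose
\begin{equation} \label{eq:choices}
    L=\lfloor 2\log_2(\epsilon^{-1})/\beta\rfloor, \qquad
    J_\ell\eqsim 2^{-\frac{\beta+2\gamma}3\ell}
    \begin{cases}
        2^{\beta L} & \text{if }\beta>\gamma,\\
        L^22^{\beta L} & \text{if }\beta=\gamma,\\
        2^{\frac{\beta+2\gamma}3L} & \text{if }\beta<\gamma.
    \end{cases}
\end{equation}
For each $p\ge2$ there is an $\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$,
\begin{equation} \label{eq:result}
    \norm{\hat\theta_N^{\dagger,\mathrm{ML}}-\bar\theta_N^\dagger}_p\lesssim\epsilon\log_2(\epsilon^{-1})^N, \qquad
    \mathrm{Cost}\eqsim
    \begin{cases}
        \epsilon^{-2} & \text{if }\beta>\gamma,\\
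        \epsilon^{-2}\log_2(\epsilon^{-1})^3 & \text{if }\beta=\gamma,\\
        \epsilon^{-2\gamma/\beta} & \text{if }\beta<\gamma.
    \end{cases}
\end{equation}
\end{theorem}
\begin{proof}
See section~\ref{sec:proof}.
\end{proof}

For $\beta=\gamma$, the cost is thus $\mathcal O(\epsilon^{-(2+\delta)})$ for every $\delta>0$, which is the form given in \cite{bis}.

\begin{theorem} \label{thm:sharp}
In the setting of theorem~\ref{thm:main}, for each $p\ge2$ there is an $\epsilon_0>0$ such that $\norm{\hat\theta_N^{\dagger,\mathrm{ML}}-\bar\theta_N^\dagger}_p\lesssim\epsilon$ for $0<\epsilon\le\epsilon_0$.
\end{theorem}
\begin{proof}
See section~\ref{sec:sharp}.
\end{proof}

\section{Proof of theorem~\ref{thm:main}} \label{sec:proof}
Fix a time $0\le n\le N$. If $n=N$, read $\Theta^\dagger$, $\widehat\Theta^\dagger$, $\bar\theta_N^\dagger$, $\hat\theta_N^{\dagger,\mathrm{ML}}$ for $\Theta^g$, $\widehat\Theta^g$, $\bar\theta_n$, $\hat\theta_n$ below.

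An \emph{input} is a tuple $\vartheta=(\vartheta_0,\ldots,\vartheta_{n-1})\in L^{\ge2}$ of interaction terms that is invariant under permutations of the seeds within each block. Examples are $\bv\coloneqq(\bar\theta_m)_{m<n}$ and $\hv\coloneqq(\hat\theta_m)_{m<n}$. A pair $x=(\ell,\vartheta)$ with $0\le\ell\le\infty$ defines a particle
\[
    U_0(x)=u_0, \qquad U_{m+1}(x)=\Psi_m^{\G_\ell}(U_m(x),\vartheta_m,\xi_m).
\]
The seeds of block $i$ give an ensemble $\bm U_n^i(x)$ of such particles. They are exchangeable, and independent if $x$ is deterministic. Define
\[
    S_i(x)=\widehat\Theta^{\G_\ell}(\bm U_n^i(x)), \qquad s(x)=\Theta^{\G_\ell}[U_n(x)], \qquad Z_i(x)=J_i^{1/2}\bigl(S_i(x)-s(x)\bigr),
\]
the last two for deterministic $x$ only. The distance between $x$ and $x'=(\ell',\vartheta')$ is
\[
    \rho_r(x,x')=\max\bigl\{\abs{h_\ell-h_{\ell'}},\,\norm{\vartheta-\vartheta'}_r\bigr\}.
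\]

\begin{lemma} \label{lmm:lip}
For every $p\ge2$ there are $c,d>0$ and $r\ge2$, independent of $\epsilon$ and $i$, such that each $Y\in\{S_i,s,Z_i\}$ satisfies
\begin{equation} \label{eq:lip}
    \norm{Y(x)-Y(x')}_p\le c\rho_r(x,x') \qquad\text{and}\qquad \norm{Y(x)}_p\le c
\end{equation}
on its domain, whenever $x'$ is deterministic and both inputs are within $L^r$-distance $d$ of $\bv$.
\end{lemma}
\begin{proof}
\emph{Composition.} Fix $x_k=(k,\bv)$ with $0\le k\le\infty$. Call a map \emph{Lipschitz at $x_k$} if, for every $p$, it satisfies the first bound in \eqref{eq:lip}, with some $c$ and $r$, for all $x$ and deterministic $x'$ in some $\rho_r$-ball around $x_k$. The constant map $U_0$ has this property. Suppose that $U_m$ has it. Comparison with $x_k$ then shows that $U_m(x)$ and $\vartheta_m$ satisfy any prescribed condition \eqref{eq:local}, with centers $U_m(x_k)$ and $\bar\theta_m$, on some ball around $x_k$. So the assumptions apply there. Since $h_\ell+h_{\ell'}\lesssim\abs{h_\ell-h_{\ell'}}$ for $\ell\ne\ell'$, assumption~\ref{ass:G}(i, iii) gives
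\[
    \norm{\G_\ell(U_m(x))-\G_{\ell'}(U_m(x'))}_p\lesssim\norm{U_m(x)-U_m(x')}_r+\abs{h_\ell-h_{\ell'}}.
\]
Hence $x\mapsto\G_\ell(U_m(x))$ is Lipschitz at $x_k$, and by assumption~\ref{ass:psi} so is $U_{m+1}$. On reaching $m=n$, assumption~\ref{ass:theta}(i, ii) shows that $S_i$, $Z_i$, and therefore $s=S_i-J_i^{-1/2}Z_i$ are Lipschitz at $x_k$. They are bounded near $x_k$ by assumption~\ref{ass:theta}(iii, iv). Thus \eqref{eq:lip} holds with a constant $c_k$ on a $\rho_{r_k}$-ball of radius $d_k$ around $x_k$, where $c_k,d_k,r_k$ do not depend on $\epsilon$ or $i$.

\emph{Compactness.} Finitely many of the intervals $\abs{h-h_k}<d_k/2$ cover the compact set $\{h_\ell:0\le\ell\le\infty\}$. Over these, take $c'=\max c_k$, $r=\max r_k$, and $d=\min d_k/2$. Every $x$ in the statement lies in one of the corresponding balls, with distance at most $d_k/2$ from its center. If $\abs{h_\ell-h_{\ell'}}\le d$, then $x'$ lies in the same ball. Otherwise, $\norm{Y(x)-Y(x')}_p\le2c'\le(2c'/d)\rho_r(x,x')$.
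\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:main}]
Let $a_\ell=2^{(\gamma-\beta)\ell/3}$ and $A=\sum_{\ell=0}^La_\ell$, so that $A\eqsim1$, $L$, or $a_L$ in the three cases of \eqref{eq:choices}. As $h_L\eqsim\epsilon$, all three cases say that
\begin{equation} \label{eq:sizes}
    h_\ell J_\ell^{-1/2}\eqsim\epsilon\,a_\ell/A.
\end{equation}
The cost is therefore $\eqsim\sum_\ell J_\ell2^{\gamma\ell}\eqsim\epsilon^{-2}A^2\sum_\ell a_\ell=\epsilon^{-2}A^3$, as claimed.

With the convention that $S_0$, $s$, and $Z_0$ vanish at level $-1$, equations \eqref{eq:mf}--\eqref{eq:thetaml} read
\[
    \bar\theta_n=s(\infty,\bv), \qquad \hat\theta_n=F(\hv), \qquad\text{where}\quad F(\vartheta)\coloneqq\sum_{\ell=0}^L\bigl(S_\ell(\ell,\vartheta)-S_\ell(\ell-1,\vartheta)\bigr).
\]
Insert $S_\ell=s+J_\ell^{-1/2}Z_\ell$ in $F(\bv)$. The terms $s$ telescope, leaving
\[
    F(\bv)-\bar\theta_n=s(L,\bv)-s(\infty,\bv)+\sum_{\ell=0}^LJ_\ell^{-1/2}\bigl(Z_\ell(\ell,\bv)-Z_\ell(\ell-1,\bv)\bigr).
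\]
By lemma~\ref{lmm:lip} and \eqref{eq:sizes},
\begin{equation} \label{eq:consistent}
    \norm{F(\bv)-\bar\theta_n}_p\lesssim h_L+\sum_{\ell=0}^Lh_\ell J_\ell^{-1/2}\lesssim\epsilon.
\end{equation}
The lemma also applies to each of the $2L+1$ terms of $F(\hv)-F(\bv)$. Hence
\[
    \norm{\hat\theta_n-\bar\theta_n}_p\lesssim\epsilon+L\sum_{m<n}\norm{\hat\theta_m-\bar\theta_m}_r \qquad\text{whenever the sum is at most $d$.}
\]
Induction on $n$ now gives, for every $p$, that $\norm{\hat\theta_n-\bar\theta_n}_p\lesssim\epsilon L^n$ for all small $\epsilon$. Indeed, the sum is empty for $n=0$. For $n\ge1$ it is $\lesssim\epsilon L^{n-1}$ by the hypothesis with exponent $r$, and so is at most $d$ for small $\epsilon$. The case $n=N$ is \eqref{eq:result}.
\end{proof}

\section{Proof of theorem~\ref{thm:sharp}} \label{sec:sharp}
The factor $L$ above comes from bounding the terms of $F(\hv)-F(\bv)$ one by one. But every model below level $L$ occurs twice in $F$, with opposite signs. For a deterministic input, these two terms nearly cancel. We pass to the random input $\hv$ by rounding it.

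\begin{lemma} \label{lmm:round}
Let $1\le n\le N$. Suppose that, for every $p\ge2$, we have $\norm{\hv-\bv}_p\lesssim\epsilon$ for all small $\epsilon$. Then the same is true of $\norm{F(\hv)-F(\bv)}_p$.
\end{lemma}
\begin{proof}
Inputs take values in a space of dimension $D=nd_\theta$. Fix $p$, let $q=\max\{2p,4D\}$, and take $d$ and $r$ from lemma~\ref{lmm:lip} for the exponent $q$. Let $\epsilon$ be so small that $\norm{\hv-\bv}_r\le d$ and $L^4\epsilon\le d$. Grouping the terms of $F$ by model gives
\begin{equation} \label{eq:regroup}
    F(\hv)-F(\bv)=S_L(L,\hv)-S_L(L,\bv)+\sum_{\ell=0}^{L-1}\Delta_\ell(\hv),
\end{equation}
where
\[
    \Delta_\ell(\vartheta)\coloneqq\bigl(S_\ell(\ell,\vartheta)-S_\ell(\ell,\bv)\bigr)-\bigl(S_{\ell+1}(\ell,\vartheta)-S_{\ell+1}(\ell,\bv)\bigr).
\]
By lemma~\ref{lmm:lip}, the level-$L$ difference in \eqref{eq:regroup} has $p$-norm $\lesssim\epsilon$. Fix $\ell<L$ and put $R=(L-\ell)^4$. It suffices to prove that $\norm{\Delta_\ell(\hv)}_p\lesssim\epsilon R^{-1/2}$, because $\sum_{\ell<L}(L-\ell)^{-2}<2$.

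For an input $\vartheta$ and a deterministic input $t$, both within $L^r$-distance $d$ of $\bv$, lemma~\ref{lmm:lip} gives
\begin{equation} \label{eq:delta}
    \norm{\Delta_\ell(\vartheta)-\Delta_\ell(t)}_q\lesssim\norm{\vartheta-t}_r \qquad\text{and}\qquad \norm{\Delta_\ell(t)}_q\lesssim R^{-2}\abs{t-\bv}.
\end{equation}
For the second bound, insert $S_i=s+J_i^{-1/2}Z_i$ in $\Delta_\ell(t)$. The terms $s$ cancel, and \eqref{eq:sizes} shows that $J_i^{-1/2}\lesssim h_L/h_i\lesssim2^{-\beta(L-\ell)/2}\lesssim R^{-2}$ for $i\in\{\ell,\ell+1\}$.

Partition the ball $B=\{t:\abs{t-\bv}\le R\epsilon\}$ into $\lesssim R^{2D}$ nonempty Borel sets $B_\nu$ of diameter at most $\epsilon/R$, and pick $t_\nu\in B_\nu$. Let $\vartheta^\nu$ equal $\hv$ if $\hv\in B_\nu$, and $t_\nu$ otherwise. This is an input with values in $B_\nu$, and $R\epsilon\le d$. So \eqref{eq:delta} yields
\[
    \norm{\Delta_\ell(\vartheta^\nu)}_q\lesssim\epsilon/R+R^{-2}R\epsilon=2\epsilon/R.
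\]
Particles and sample statistics are computed pathwise, so $\Delta_\ell(\hv)=\Delta_\ell(\vartheta^\nu)$ on the event $\{\hv\in B_\nu\}$. Consequently,
\[
    \norm{\ind_{\{\hv\in B\}}\Delta_\ell(\hv)}_q\le\Bigl(\sum\nolimits_\nu\norm{\Delta_\ell(\vartheta^\nu)}_q^q\Bigr)^{1/q}\lesssim R^{2D/q}\,\epsilon/R\le\epsilon R^{-1/2}.
\]
Outside $B$ we have $1\le\abs{\hv-\bv}/(R\epsilon)$. H\"older's inequality and \eqref{eq:delta} with $t=\bv$ give
\[
    \norm{\ind_{\{\hv\notin B\}}\Delta_\ell(\hv)}_p\le\frac{\norm{\hv-\bv}_{2p}}{R\epsilon}\,\norm{\Delta_\ell(\hv)}_{2p}\lesssim\epsilon/R.
\]
Adding the last two bounds completes the proof.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:sharp}]
We show by induction on $n$ that, for every $p$, we have $\norm{\hat\theta_n-\bar\theta_n}_p\lesssim\epsilon$ for all small $\epsilon$. For $n=0$ the input is empty, and this is \eqref{eq:consistent}. For $n\ge1$, the bounds at earlier times give the hypothesis of lemma~\ref{lmm:round}, whose conclusion we add to \eqref{eq:consistent}.
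\end{proof}

\begin{remark}[On the use of assumption~\ref{ass:psi}]
Like the proof in \cite{bis}, our proof of theorem~\ref{thm:main} needs assumption~\ref{ass:psi} only when $\theta_1$ is the mean-field value, since it uses lemma~\ref{lmm:lip} only with $\vartheta'=\bv$. Theorem~\ref{thm:sharp} uses the assumption as it is stated in \cite{bis}, for all nearby deterministic $\theta_1$. In example~\ref{ex:enkf} these matrices may be indefinite, which does no harm. The map $\theta\mapsto\theta^+$ is the Frobenius projection onto a convex cone and hence Lipschitz, so $\abs{K(\theta_1)-K(\theta_2)}\lesssim(1+\abs{\theta_1})\abs{\theta_1-\theta_2}$ for all symmetric $\theta_1,\theta_2$.
\end{remark}

\section{Conclusions} \label{sec:concl}
The mean-field model and every subensemble of the multilevel algorithm come from one recursion, run with different levels and inputs. Lipschitz continuity in these two variables gives the convergence theorem of \cite{bis}, including the control of its locality conditions. Because the inputs are finite-dimensional, it also gives the error bound $\mathcal O(\epsilon)$.

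Our constants and the threshold $\epsilon_0$ depend on $N$ in a way that we have not quantified. The question in \cite{bis} of bounds with explicit dependence on $N$ is therefore not addressed here.

\end{document}
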